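# Universality of Homomorphism Densities by Sorting Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** NT and Maehara proved that every continuous $\mathcal F$-invariant function on the graphon space is a uniform limit of polynomials in the densities $t(F,\cdot)$, $F\in\mathcal F$. Their proof quotes the Lovász–Szegedy compactness theorem and the Stone–Weierstrass theorem. We give a short proof that quotes neither. One extremal ordering of the vertices, together with Bessel's inequality, moves every dyadic step graphon into a fixed convex set on which weak convergence implies cut-norm convergence. A Bernstein polynomial approximates the target on this set, and invariance carries the approximation to all graphons. The argument also covers graphs with vertex features.

## 1. Introduction

### 1.1. Background

A graph can be presented to a learning algorithm as the list of its homomorphism densities $t(F,G)$, where $F$ runs over a family $\mathcal F$ of patterns. A model built on this list is *$\mathcal F$-invariant*: inputs with the same list receive the same output. The universality problem asks whether a continuous target faces any further obstruction.

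**Problem 1 (Universality Problem).** Given a continuous $\mathcal F$-invariant function $f$ on the graphon space and $\varepsilon>0$, find a polynomial in the densities $t(F,\cdot)$, $F\in\mathcal F$, that is everywhere within $\varepsilon$ of $f$.

The main theorem of NT and Maehara (2020), cited below as [NM], says that such a polynomial always exists. This is [NM, Theorem 11], the precise form of [NM, Theorem 8]; see the Appendix. Their deduction takes a few lines because the work is done by the two theorems it quotes, above all the compactness of the graphon space. This suggests the following question.

**Question 2.** Does Problem 1 have a short solution starting from the definitions?

### 1.2. Sorting as a Proof of Universality

Neither $f$ nor a polynomial in densities depends on how vertices are labeled. It is therefore enough to approximate $f$ on one well-chosen labeling of each weighted graph. We order the vertices so that the two halves of the adjacency matrix have average rows as different as possible. Subject to that, we do the same for the odd and even quarters, then for the odd and even eighths, and so on.

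The proof has three steps.

- Bessel's inequality puts every graph ordered in this way into one explicit convex set $\mathcal K$ (Lemma 5).
- A three-term identity shows that $\mathcal K$ is compact in the cut norm (Lemma 6).
- A variance computation gives the polynomial on $\mathcal K$ (Lemma 8).

Besides Bessel's inequality, the main proof uses two textbook facts from analysis. Dyadic step functions are dense in $L^1$. Every sequence in a closed bounded convex subset of a Hilbert space has a subsequence converging weakly to a point of that subset. No result about graph limits is assumed.

### 1.3. Related Works

#### 1.3.1. Universality Theorems

When $\mathcal F$ contains all graphs, the theorem appears in Szegedy (2011, Section 1.3) and Diao et al. (2015, Theorem 2.2); see also Maehara and NT (2019). Like [NM], these works combine graphon compactness with Stone–Weierstrass. The recent graphon universality theorem of Yao et al. (2026) in turn quotes Diao et al.

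Our approximation step is classical in method. It combines the probabilistic argument of Bernstein (1912) with a quadratic bound in the style of Korovkin (1953).

#### 1.3.2. Compactness of the Graphon Space

The standard proof is due to Lovász and Szegedy (2006, 2007); Zhao (2015, Section 2) gives an outline. It builds a chain of weak regularity partitions (Frieze and Kannan, 1999) for each graphon in a sequence and rearranges their parts into intervals. It then makes the part sizes and densities converge at every level, and assembles a limit by martingale convergence.

Other proofs use exchangeable arrays (Austin, 2008; Diaconis and Janson, 2008), ultraproducts (Elek and Szegedy, 2012), or a general theorem on orbit spaces in Hilbert space (Regts and Schrijver, 2016).

Two earlier ideas are closest to ours. Doležal and Hladký (2019) optimize over weak* limits of relabelings. They must prove both that an optimizer exists along a subsequence and that it is a cut-norm accumulation point. Szegedy (2011, Theorem 4) obtains cut-norm compactness for certain classes of group-invariant kernels by showing that weak and cut-norm convergence agree on them. Lemma 6 follows the same principle. Our use of Bessel's inequality is a form of the $L^2$ bound behind the Frieze–Kannan lemma.

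The ingredient we believe to be new is Lemma 5, and it is the source of the simplification. Its optimization is over a finite set, so an optimizer exists trivially. It also makes the same dyadic partitions work for all graphs and all accuracies at once. There are then no partitions to align and no limit to assemble: a single weak limit suffices.

## 2. Graphs without Features

### 2.1. Definition

A *graphon* is a symmetric measurable function $W\colon[0,1)^2\to[0,1]$, taken up to null sets. Let $\mathcal W$ be the set of graphons. For a finite simple graph $F$ and a bounded kernel $D$, put
$$
t(F,W)=\int\prod_{ab\in E(F)}W(x_a,x_b)\prod_{a\in V(F)}dx_a,
\qquad
\|D\|_\square=\sup_{S,T}\Big|\int_{S\times T}D\Big|,
$$
where $S,T\subseteq[0,1)$ are measurable. We give $\mathcal W$ the topology of the *cut norm* $\|\cdot\|_\square$.

Let $\mathcal F$ be any family of finite simple graphs. Graphons $U,W$ are *$\mathcal F$-indistinguishable* if $t(F,U)=t(F,W)$ for all $F\in\mathcal F$. A function is *$\mathcal F$-invariant* if it agrees on every such pair.

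For a measure-preserving bijection $\sigma$, write $W^\sigma(x,y)=W(\sigma x,\sigma y)$. This operation preserves all densities. The *cut distance* is $\delta_\square(U,W)=\inf_\sigma\|U^\sigma-W\|_\square$, and the *graphon space* $\overline{\mathcal G}$ is obtained by identifying graphons at distance zero. Since $\delta_\square(U,W)\le\|U-W\|_\square$, a continuous function on $\overline{\mathcal G}$ is also a continuous function on $\mathcal W$. Thus it suffices to work on $\mathcal W$.

A *$k$-interval* is one of the $2^k$ intervals $[i2^{-k},(i+1)2^{-k})$ in $[0,1)$. An *$n$-step graphon* is constant on each product of two $n$-intervals, so it is a weighted graph on $2^n$ vertices. Its *relabelings* are the finitely many $W^\sigma$ in which $\sigma$ permutes the $n$-intervals by translations. As $n$ varies, these step graphons are dense in $\mathcal W$ in the $L^1$ norm, and hence in the cut norm.

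The *Rademacher function* $r_k$, $k\ge0$, equals $1$ on the left half and $-1$ on the right half of each $k$-interval. These functions are orthonormal.

**Example 3.** The checkerboards $W_k(x,y)=\frac12(1+r_k(x)r_k(y))$ converge weakly to $\frac12$, but $\|W_k-\frac12\|_\square=\frac18$. So weak compactness alone does not give cut-norm convergence. Here the labeling is at fault, since each $W_k$ can be relabeled to $W_0$.

We need the continuity of densities (Lovász and Szegedy, 2006), and include its usual proof.

**Lemma 4.** $|t(F,U)-t(F,W)|\le|E(F)|\,\|U-W\|_\square$.

*Proof.* Replace $U$ by $W$ one edge at a time. At the edge $ab$, fix all variables except $x_a,x_b$. Since $F$ is simple, the change has the form $\iint(U-W)(x_a,x_b)\,\alpha(x_a)\beta(x_b)$ with $0\le\alpha,\beta\le1$. Writing $\alpha=\int_0^1 1_{\{\alpha>s\}}\,ds$, and likewise $\beta$, bounds its absolute value by $\|U-W\|_\square$. ∎

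### 2.2. Sorted Graphons

Write $(Wh)(x)=\int W(x,y)h(y)\,dy$. Let $H_k$ be the set of measurable $h\colon[0,1)\to[-1,1]$ with integral zero on every $k$-interval. Then $r_k\in H_k$ and $H_0\supseteq H_1\supseteq\cdots$. Define
$$
\mathcal K=\Big\{W\in\mathcal W:\ \|Wh\|_2\le\frac1{\sqrt{k+1}}\ \text{ for all }k\ge0\text{ and }h\in H_k\Big\}.
$$

**Lemma 5 (Sorting).** Every $n$-step graphon has a relabeling in $\mathcal K$.

*Proof.* Choose a relabeling $W$ for which $(\|Wr_0\|_2,\dots,\|Wr_{n-1}\|_2)$ is lexicographically largest. We claim that
$$
\|Wh\|_2\le\|Wr_j\|_2\qquad(j\ge0,\ h\in H_j).\tag{1}
$$

If $j\ge n$, then $Wh=0$. Let $j<n$. Averaging $h$ on the $n$-intervals does not change $Wh$, so we may assume that $h$ is constant on them. Such $h\in H_j$ form a polytope, and by convexity we may assume that $h$ is an extreme point. Then $h$ takes only the values $\pm1$. Indeed, each $j$-interval carries an even number of values with sum zero. If one lies in $(-1,1)$, so does a second, and the two can be perturbed in opposite directions.

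Hence some permutation $\sigma$ of the $n$-intervals within each $j$-interval satisfies $h\circ\sigma=r_j$. It also satisfies $r_i\circ\sigma=r_i$ for $i<j$. Since $W^\sigma(g\circ\sigma)=(Wg)\circ\sigma$ for every $g$, we have
$$
\|W^\sigma r_i\|_2=\|Wr_i\|_2\quad(i<j),\qquad \|W^\sigma r_j\|_2=\|Wh\|_2 .
$$
The maximality of $W$ gives (1).

Now let $h\in H_k$. Apply (1) for $j=0,\dots,k$, and then Bessel's inequality to each row $W(x,\cdot)$:
$$
(k+1)\|Wh\|_2^2\le\sum_{j=0}^k\|Wr_j\|_2^2\le\iint W^2\le1.\qquad∎
$$

**Lemma 6.** $\mathcal K$ is compact in the cut norm.

*Proof.* Each map $W\mapsto Wh$ is linear and $L^2$-continuous, so $\mathcal K$ is a closed bounded convex subset of $L^2([0,1)^2)$. Any sequence in $\mathcal K$ therefore has a subsequence $W_i$ converging weakly to some $W\in\mathcal K$.

Put $D=W_i-W$ and fix $k$. Given $S,T$, let $u,v$ be obtained by averaging $1_S,1_T$ on the $k$-intervals. Then $1_S-u$ and $1_T-v$ lie in $H_k$. By the symmetry of $D$,
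$$
\int_{S\times T}D=\langle D(1_S-u),1_T\rangle+\langle u,D(1_T-v)\rangle+\langle u,Dv\rangle .
$$
The definition of $\mathcal K$ bounds each of the first two terms by $2/\sqrt{k+1}$ in absolute value. Hence
$$
\|W_i-W\|_\square\le\frac4{\sqrt{k+1}}+\sum_{I,J}\Big|\int_{I\times J}(W_i-W)\Big|,
$$
where $I,J$ run over the $k$-intervals. The finite sum tends to zero by weak convergence, and $k$ is arbitrary. ∎

### 2.3. Expressive Power: Universality Theorem

**Theorem 7 (Universality; [NM, Theorem 11]).** Let $f\colon\mathcal W\to\mathbb R$ be continuous and $\mathcal F$-invariant, and let $\varepsilon>0$. There are $F_1,\dots,F_m\in\mathcal F$ and a polynomial $p$ such that
$$
\big|f(W)-p\big(t(F_1,W),\dots,t(F_m,W)\big)\big|\le\varepsilon\tag{2}
$$
for every $W\in\mathcal W$. In particular, this holds for every continuous $\mathcal F$-invariant function on $(\overline{\mathcal G},\delta_\square)$.

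The polynomial is the expected output of a nearest-neighbor rule that sees sampled densities. We construct it for general coordinates so that it also serves in Section 3.

**Lemma 8.** Let $X$ be a nonempty compact space, and let $t_a\colon X\to[0,1]$, $a\in A$, be continuous. Let $f\colon X\to\mathbb R$ be continuous, with $f(x)=f(y)$ whenever $t_a(x)=t_a(y)$ for all $a$. Then $f$ is a uniform limit of polynomials in the $t_a$.

*Proof.* Fix $\varepsilon>0$. For a finite list $\tau=(t_{a_1},\dots,t_{a_m})$ and a number $L>0$, consider the inequality
$$
|f(x)-f(y)|<\varepsilon/2+L\,|\tau(x)-\tau(y)|^2,\tag{3}
$$
with the Euclidean norm on the right. It defines an open subset of $X^2$, which grows when we extend $\tau$ or increase $L$. By hypothesis these sets cover $X^2$. By compactness, one choice of $\tau$ and $L$ satisfies (3) for all $x,y$.

For each $z\in\{0,\frac1n,\dots,1\}^m$, choose $y_z\in X$ minimizing $|\tau(y_z)-z|$. For $u\in[0,1]^m$, let $Z$ have independent coordinates with $nZ_i\sim\mathrm{Binomial}(n,u_i)$. Then
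$$
p(u):=\mathbb E f(y_Z)=\sum_z f(y_z)\prod_{i=1}^m\binom n{nz_i}u_i^{nz_i}(1-u_i)^{n-nz_i}
$$
is a polynomial. If $u=\tau(x)$, the choice of $y_Z$ gives $|\tau(y_Z)-Z|\le|u-Z|$, so $|\tau(y_Z)-u|\le2|Z-u|$. Each $Z_i$ has mean $u_i$ and variance at most $1/(4n)$. By (3),
$$
|f(x)-p(\tau(x))|\le\varepsilon/2+4L\,\mathbb E|Z-u|^2\le\varepsilon/2+Lm/n .
$$
This is at most $\varepsilon$ for large $n$. ∎

*Proof of Theorem 7.* By Lemmas 4 and 6, we may apply Lemma 8 to $X=\mathcal K$ with coordinates $t(F,\cdot)$, $F\in\mathcal F$. This gives (2) on $\mathcal K$. Relabeling preserves the densities and hence $f$, so Lemma 5 gives (2) for all step graphons. These are dense and the left side of (2) is continuous, so (2) holds on $\mathcal W$. ∎

This completes the proof of the main theorem. The compactness theorem quoted in [NM] is a by-product.

**Corollary 9 (Lovász and Szegedy, 2007).** The natural map $\mathcal K\to\overline{\mathcal G}$ is onto, so $\overline{\mathcal G}$ is compact.

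*Proof.* Given $W$, take step graphons $W_i\to W$ and relabelings $W_i^{\sigma_i}\in\mathcal K$. Along a subsequence, $W_i^{\sigma_i}\to U\in\mathcal K$. Then
$$
\delta_\square(W,U)\le\|W-W_i\|_\square+\|W_i^{\sigma_i}-U\|_\square\to0.\qquad∎
$$

**Remark 10.** [NM] also describe the graphon space as the completion of the finite graphs under convergence of all densities. We do not need the theorem that the two descriptions agree. That completion is the closure of the density vectors in a countable product of copies of $[0,1]$. It is compact, and Lemma 8 applies to it directly.

## 3. Graphs with Features

### 3.1. Definition

A *featured graph* is a graph $G$ with a map $x\colon V(G)\to[0,1]^d$. For a continuous real function $\phi$ on $[0,1]^d$, put
$$
\hom(F,G,x;\phi)=\sum_{\pi\in\mathrm{Hom}(F,G)}\ \prod_{a\in V(F)}\phi(x(\pi(a))),
$$
where $\mathrm{Hom}(F,G)$ is the set of edge-preserving maps $V(F)\to V(G)$.

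When the weights $\phi(x(v))$ are nonnegative and not all zero, normalizing their sum to one defines the *weighted density*. It equals $t(F,W_{G,x,\phi})$, where $W_{G,x,\phi}$ is the adjacency graphon in which each vertex occupies an interval whose length is its normalized weight.

Let $Q$ be the quotient of $\overline{\mathcal G}$ by $\mathcal F$-indistinguishability, and let $\Phi$ be any family of functions $\phi$. A featured graph whose weighted densities are defined gives a point $([W_{G,x,\phi}])_{\phi\in\Phi}$ of $Q^\Phi$. The completed space of [NM, Section 3.5] is the closure $X$ of these points.

### 3.2. Universality Theorem

**Theorem 11 ([NM, Theorem 18]).** Every continuous function on $X$ is a uniform limit of polynomials in the weighted densities indexed by $\mathcal F\times\Phi$.

*Proof.* By Corollary 9, $Q$ is compact. A product of compact spaces is compact (Tychonoff), so $X$ is compact. The weighted densities are continuous by Lemma 4, and they determine a point of $X$ by the definition of $Q$. Apply Lemma 8. ∎

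For graphs of bounded size, normalization is unnecessary. The featured graphs with at most $N$ vertices form a finite disjoint union of cubes.

**Theorem 12.** Let $f$ be continuous on a compact set of featured graphs with at most $N$ vertices. If $f$ is determined by the numbers $\hom(F,G,x;\phi)$ with $(F,\phi)\in\mathcal F\times\Phi$, then it is a uniform limit of polynomials in them.

*Proof.* Each of these numbers is a continuous bounded function. Rescale it affinely into $[0,1]$ and apply Lemma 8. ∎

Taking constant features and $\Phi=\{1\}$ gives the bounded featureless case, in which every function is continuous.

## 4. Conclusion

The universality theorem follows, for every pattern family, from one extremal ordering, one weak limit and one variance bound. The main proof needs no regularity lemma, martingale convergence, quotient topology or Stone–Weierstrass theorem.

Some substitute for graphon compactness is unavoidable. Graphons with the same densities for all simple graphs are at cut distance zero (Borgs et al., 2010). Universality for the family of all graphs therefore makes every continuous function on the metric space $\overline{\mathcal G}$ bounded, which forces compactness. Lemmas 5 and 6 carry out this part of the work in full. As in [NM], the patterns and the degree depend on $f$ and $\varepsilon$, and we give no effective bound on them.

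## Appendix: The Other Formulations in [NM]

Theorems 7 and 11 above prove [NM, Theorems 11 and 18] as stated. Three companion statements in [NM] need the following readings, because their literal forms fail.

**Densities in [NM, Theorem 8].** This statement is printed with homomorphism numbers but proved with densities, and densities are necessary. Replacing each vertex of $G$ by $k$ twins multiplies $\hom(F,G)$ by $k^{|V(F)|}$. A polynomial $p$ in homomorphism numbers that is bounded on all graphs thus becomes a bounded polynomial in $k$. Its value at every $G$ is therefore $p(0)$. In particular, no polynomial in homomorphism numbers approximates the edge density to arbitrary accuracy.

**The degree in [NM, Theorem 7].** The letter $N$ denotes both the size bound and the degree, but the two must be allowed to differ. For $\mathcal F=\{K_2\}$ and $N=4$, there are seven possible edge counts, while polynomials of degree at most four span only five dimensions. Theorem 12 gives the statement with unrestricted degree.

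**Products in [NM, Theorem 20].** The approximants are displayed as sums of functions of single coordinates, but for general $\mathcal F,\Phi$ products must be allowed. Take one-vertex graphs with features in $[0,1]^2$, let $\mathcal F=\{K_1\}$, and let $\Phi$ consist of the two coordinate functions. Every sum $g=h_1(x_1)+h_2(x_2)$ satisfies $g(0,0)+g(1,1)=g(0,1)+g(1,0)$, whereas $x_1x_2$ does not. Theorem 12 gives the statement with products allowed.
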